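# When Is Relaxed Supervision Enough? A Dichotomy for Learning from Denotations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label is a complicated function of many latent variables, inference given the label is intractable, and it is tempting to learn from a relaxed label instead. We determine when this works for labels built by composition. Each input word has a hidden random meaning in $M^k$, where $M$ is a fixed finite monoid, and only the product of the meanings is observed. Under regularity conditions on the lexicon and the inputs, the answer depends on one algebraic property. If $M$ contains no nontrivial group, a relaxation with a constant rejection-sampling budget loses only a polynomial factor in information, over the whole parameter space, and linear programming recovers the lexicon in polynomial time. This holds although inference under the exact labels is cryptographically hard. If $M$ contains a nontrivial group, the relaxation can lose an exponential factor even with an exponential budget, and learning by any method is as hard as learning parity with noise.

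## 1 Introduction

We study the problem of learning from *denotations*. For example, a learner hears a description $x$ ("small brown dog near the door") and sees the set $y$ of objects that fit it. Each word has contributed a hidden predicate $z_i$, and $y$ is their intersection. Or $x$ lists the objects in a scene from front to back, $z_i$ is the appearance of the $i$th object, and $y$ is the rendered image. In both cases the model $p_\theta(z\mid x)$ is a product distribution, yet finding a $z$ that explains $y$ is NP-hard.

Steinhardt and Liang [1] proposed to soften the requirement that $z$ produce $y$ until rejection sampling becomes efficient. They asked when such an approximation still leads to a good model. Their consistency result sends the relaxation back to the exact supervision, and their algorithm is a local search. It has therefore remained open whether a relaxation that *stays* tractable keeps enough information, and whether its optimum can be found. Raghunathan et al. [2] also note the absence of such guarantees.

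In this paper we answer both questions for every finite associative composition rule, under the regularity conditions of Section 2. The dividing line is whether the rule can count modulo a prime. If it cannot, the weakest relaxation in [1], used there as the starting point, already suffices, and the lexicon can be recovered in polynomial time. If it can, relaxation fails, and so does every efficient algorithm under a standard hardness assumption.

This line differs from the one for inference. Intersection makes inference hard and learning easy. Addition modulo 2 can make inference easy and learning hard.

Section 2 sets up the model. Section 3 states the dichotomy and the two lemmas behind it, and Section 4 gives the algorithm. Section 5 shows which assumptions can be removed; in particular, commutative rules need no rank or mixing condition. All proofs are in the appendices.

## 2 Framework

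Let $M$ be a finite monoid, that is, a set with an associative product and an identity $1$. Write $m=|M|$, and multiply elements of $M^k$ coordinatewise. A *lexicon* $\theta$ gives each word $w\in\mathcal V$ a distribution $\theta_w$ on $M^k$, whose atoms we call *senses*. A sentence $x=x_1\cdots x_\ell$ receives the label

$$y=z_1z_2\cdots z_\ell,\qquad z_i\sim\theta_{x_i}\ \text{independently}.\tag{1}$$

Training sentences are drawn from $p^*$ and labeled using a true lexicon $\theta^*$.

For each word the learner is given a list $\mathcal Q_w\subseteq M^k$ of candidate senses. It is also given a nonnegative measure $\theta^0_w$ on that list, which represents known background noise and may be zero. Let $\Theta_w$ be the set of distributions on $\mathcal Q_w$ that dominate $\theta^0_w$, and assume $\theta^*\in\Theta=\prod_w\Theta_w$. A word is *known* if $\theta_w^0=\theta^*_w$. The instance has *size* $n\ge2$ if $k$, $|\mathcal V|$, each $|\mathcal Q_w|$ and every sentence length are at most $n$.

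We call $M$ *group-free* if no subset of it is a nontrivial group. Equivalently, $a^m=a^{m+1}$ for all $a\in M$. Every other finite monoid contains a group of prime order.

**Example 2.1** (Conjunctive semantic parsing). Take $M=(\{0,1\},\wedge)$, so that senses are subsets of $[k]$ and $y$ is their intersection. In the experiments of [1], each word has one correct predicate, on top of uniform noise. With two senses per word, deciding whether $y=\emptyset$ is possible is already CNF satisfiability: words are variables and coordinates are clauses.

**Example 2.2** (Bags of words). Take $M=\{0,\dots,c\}$ with addition capped at $c$. Then $y$ is a multiset with counts recorded up to $c$.

**Example 2.3** (Occlusion). Let $M$ consist of a set of colors and a transparent element, and let a product be its first opaque factor. Coordinates are pixels. This monoid is not commutative.

**Example 2.4** (Finite-state executors). Let $M$ be the transition monoid of the minimal automaton of a regular language. Each coordinate of $y$ records the state transformation that a hidden string induces. Then $M$ is group-free exactly when the language is first-order definable [3, 4]. The first three examples are group-free, and a toggle switch is not.

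**Notation.** We treat signed measures on a monoid as linear combinations of its elements and multiply them accordingly. The $\ell_1$ norm $\|\cdot\|$ is submultiplicative. The law of $y$ given $x$ is then $\theta_x=\theta_{x_1}\cdots\theta_{x_\ell}$. For lexicons, put $\|\theta-\theta'\|=\max_w\|\theta_w-\theta'_w\|$.

A *view* is a tuple $S\in[k]^r$ of coordinates. Its projection $\pi_S:M^k\to M^r$ is a homomorphism, and we write $\|v\|_S=\|\pi_Sv\|$.

**Relaxing the supervision.** With one constraint per coordinate, the relaxation of [1] is

$$q_\beta(\tilde y\mid y)=\prod_{j=1}^k\frac{\exp(-\beta_j[\tilde y_j\ne y_j])}{1+(m-1)\exp(-\beta_j)}.\tag{2}$$

This channel keeps coordinate $j$ with probability

$$\rho_j=\frac{1-\exp(-\beta_j)}{1+(m-1)\exp(-\beta_j)}\le\beta_j,$$

and otherwise redraws it uniformly. Let $p_{\theta,\beta}(\tilde y\mid x)$ be the resulting model. Rejection sampling from its posterior takes at most $\exp(\sum_j\beta_j)$ proposals in expectation. **Unless stated otherwise we take $\beta_j=1/k$**, so this budget is below $3$.

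We make one change to [1]: the training labels are also passed through $q_\beta$. This device, known as noisy ABC [5], removes the bias that a fixed $\beta$ would cause. We call $(x,\tilde y)$ a *relaxed example*, and define

$$L(\theta)=\mathbb E[-\log p_{\theta,\beta}(\tilde y\mid x)],\qquad \Delta_\beta(\theta)=\mathbb E_x\|p_{\theta,\beta}(\cdot\mid x)-p_{\theta^*,\beta}(\cdot\mid x)\|.$$

**Regular instances.** Fix an integer $s\ge1$, and put $r=\lfloor\log_2s\rfloor+1$ and $D=m^r$.

**Definition 2.5.** An instance of size $n$ is *regular* if the following hold.

- **(A1) Ambiguity.** Each $\theta^*_w$ exceeds $\theta^0_w$ on at most $s$ senses.
- **(A2) Identifiability.** If $\theta\in\Theta$ differs from $\theta^*$ in a single word, then $\mathbb E_x\|\theta_x-\theta^*_x\|\ge\|\theta-\theta^*\|/n$.
- **(A3) Rank.** Every sense that has positive probability under $\theta^*$ can be written as $\sum_wc_w\theta^*_w$ with $\sum_w|c_w|\le n$.
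- **(A4) Mixing inputs.** A sentence consists of the first $\ell$ words of a stationary process. Its string probabilities satisfy $\lambda(w)\ge1/n$ for words and $\lambda(uv)\ge\lambda(u)\lambda(v)/n$ for strings. The length $\ell$ is independent of the process and is at least some $\ell_0\ge6D$. Each of the lengths $\ell_0,\dots,\ell_0+6D$ has probability at least $1/n$.

Condition (A2) concerns only the exact labels, and some condition of this kind is needed for recovery. Condition (A3) holds, for instance, under uniform noise of rate at most $1/2$ if each sense is the correct sense of some word. The learner is not told which word. Condition (A4) admits independent words, and any stationary Markov chain whose transition probabilities are at least $1/n$. All sentences may be long.

We assume that the learner can evaluate $p^*$ and $\lambda$, and that the numbers it is given have polynomial bit length.

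## 3 Analysis

We ask two questions about a monoid $M$.

1. **Faithfulness:** is every lexicon with nearly optimal relaxed loss close to $\theta^*$?
2. **Computation:** can $\theta^*$ be found in polynomial time?

They have the same answer.

**Theorem 3.1.** *Let $M$ be group-free. There is $C=C(M,s)$ such that, on every regular instance:*

*(a) $L(\theta)-L(\theta^*)\ge n^{-C}\|\theta-\theta^*\|^2$ for all $\theta\in\Theta$.*

*(b) For $\varepsilon\in(0,1)$, Algorithm 1 takes $n^C/\varepsilon^2$ relaxed examples, runs in time polynomial in $n/\varepsilon$, and returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $0.99$.*

For the converse we use learning parity with noise over $\mathbb F_p$ (see [6]). A secret $\sigma\in\mathbb F_p^d$ is drawn uniformly. A sample is a pair $(a,b)$ with $a$ uniform, where $b=\langle a,\sigma\rangle$ with probability $1/2$ and $b$ is uniform otherwise. The assumption $\mathrm{LPN}_p$ says that no polynomial-time algorithm recovers $\sigma$ with probability $1/3$ for all large $d$.

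**Theorem 3.2.** *Let $M$ contain a group of prime order $p$.*

*(a) For all large $k$ there are a regular instance of size $k^{O(1)}$ and $\theta\in\Theta$ with $\|\theta-\theta^*\|=2$, such that $\Delta_\beta(\theta)\le2^{2-k}$ whenever $\sum_j\beta_j\le k/2$.*

*(b) Under $\mathrm{LPN}_p$, no polynomial-time algorithm attains error $1/2$ with probability $0.99$ on all regular instances. This holds even with exact labels and $k=1$, where inference is a simple dynamic program.*

The main work is in Theorem 3.1. Fix a word $w$ and $\theta_w\in\Theta_w$, and let $\delta=\theta^*_w-\theta_w$. We must show that $\delta$ leaves a trace in the relaxed labels. There are two obstacles.

**The relaxation shows few coordinates.** It preserves $r$ given coordinates with probability about $k^{-r}$, so we can afford only small views. These would suffice if the senses of the other words were revealed. Write $z_{<i}$ and $z_{>i}$ for the products of the true senses before and after position $i$, and let

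$$V_S(\delta)=\mathbb E\sum_{i:\,x_i=w}\|z_{<i}\,\delta\,z_{>i}\|_S.$$

**Lemma 3.3.** *Under (A1) and (A2), $\|\delta\|\le\kappa\max_{S\in[k]^r}V_S(\delta)$, where $\kappa=n(3k)^r$.*

The proof is a halving argument of a kind familiar from population recovery and marginal polytopes [7, 8]. It works for every monoid.

**The other senses are hidden.** We observe $\delta$ multiplied by an *average* of contexts, and the average can cancel. On a group, the uniform distribution annihilates every $\delta$. Group-free monoids allow cancellation too, since some of them can compute the exclusive or of two bits. The next lemma limits it. Recall that $e$ is *idempotent* if $e^2=e$.

**Lemma 3.4.** *Let $M$ be group-free and let $N$ be a submonoid of $M^r$. Let $\|\cdot\|_*$ be a seminorm on signed measures on $N$ with $\|ava'\|_*\le\|v\|_*$ for all $a,a'\in N$. Let $P\ge0$ be a measure on $N$ of mass at most $1$, and let $e\in N$ be an idempotent with $P\{c:ece=e\}\ge\alpha>0$. Then*

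$$\|e\|_*\le mrT\,\alpha^{-mrT}\,\|P\|_*\tag{3}$$

*with $T=D$. If $M$ is commutative and $N=M^r$, this also holds with $T=m^2r$.*

Informally, whatever the random context $P$ hides is also hidden by the fixed context $e$. The reason is that $ePe$ equals a multiple of $e$ plus a term that is nilpotent modulo smaller idempotents, so it can be inverted one level at a time. The qualitative fact reflects the classical description of the irreducible representations of a finite monoid [9]. We need the polynomial dependence on $\alpha$.

**Summary.** An error in the lexicon is visible in a small view of a typical context (Lemma 3.3). By pumping, a typical long context factors through an idempotent to which Lemma 3.4 applies. So the error survives averaging over contexts. The next section turns this into an algorithm.

## 4 Learning without Inference

The law of $y$ is a polynomial of degree $\ell$ in $\theta$. We obtain equations that are *linear* in $\theta_w$ by letting the data supply the effect of all the other words. For a weight function $B$ on sentences, write $\theta_B=\sum_xB(x)\theta_x$.

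**Definition 4.1.** A *left test* for $w$ is a pair $(B,B^+)$ of nonnegative weight functions, each of mass at most $1$, such that $\theta_{B^+}=\theta_w\theta_B$ for every lexicon $\theta$. A *right test* has $\theta_{B^+}=\theta_B\theta_w$ instead. The test has *cost* $\Gamma$ if $B,B^+\le\Gamma p^*$.

Given a family of tests for $w$, let $R(\delta)$ be the largest value of

$$\|\delta\,\theta^*_B\|_S=\|\theta^*_{B^+}-\theta_w\theta^*_B\|_S\tag{4}$$

over the tests and over $S\in[k]^r$. Here and below, products are reversed for right tests.

Both measures on the right of (4) can be estimated from relaxed examples. A nonempty event $\pi_Sy=a$ prescribes values $y_j=b_j$ for at most $r$ distinct coordinates $j$. Its indicator has the unbiased estimator

$$\chi_{S,a}(\tilde y)=\prod_j\frac{[\tilde y_j=b_j]-(1-\rho_j)/m}{\rho_j},\qquad|\chi_{S,a}|\le(2mk)^r,\tag{5}$$

where we used $\rho_j\ge1/(2mk)$. For an empty event, set $\chi_{S,a}=0$.

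---

**Algorithm 1** Recovering the lexicon from relaxed examples.

1. For each weight function $B$ in a test, each view $S$ and each $a\in M^r$, let $\hat F_{B,S}(a)$ be the sample average of $\chi_{S,a}(\tilde y)B(x)/p^*(x)$.
2. For each word $w$, solve the linear program
$$\hat\theta_w\in\arg\min_{\theta_w\in\Theta_w}\ \max_{(B,B^+),\,S}\ \|\hat F_{B^+,S}-(\pi_S\theta_w)\hat F_{B,S}\|.$$
3. Output $\hat\theta$.

---

**Lemma 4.2.** *Suppose each word has at most $\Gamma$ efficiently evaluable tests of cost $\Gamma$, and that $\|\delta\|\le\Gamma R(\delta)$ for all $\theta_w\in\Theta_w$. Then both parts of Theorem 3.1 hold with $n^C$ replaced by $(n\Gamma(2mk)^r)^{O(1)}$. The running time is polynomial in this quantity and $1/\varepsilon$.*

**Choosing the tests.** Let $h=\lceil\ell_0/(4D)\rceil$. Let $x'$ be the concatenation of $4D$ independent blocks, each consisting of $h$ words drawn from $\lambda$. For each string $u$ of fewer than $D$ words, the laws of $ux'$ and $wux'$ form a left test, and the laws of $x'u$ and $x'uw$ form a right test.

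**Proposition 4.3.** *If $M$ is group-free and the instance is regular, these tests satisfy the hypotheses of Lemma 4.2 with $\Gamma=n^{O(1)}$, where the exponent depends only on $M$ and $s$.*

Together, these two results prove Theorem 3.1.

**The supervision remains intractable.** One might suspect that regularity simply makes inference easy on typical examples. It does not.

**Proposition 4.4.** *Assume $\mathrm{LPN}_2$, and let $M$ be group-free with $m\ge2$. Consider algorithms that are given $\theta^*$ and an example $(x,y)$ drawn from the instance. No polynomial-time algorithm samples $p_{\theta^*}(z\mid x,y)$ to average total variation error $1/2$ on all regular instances.*

## 5 Weakening the Assumptions

**Commutative rules.** For Examples 2.1 and 2.2 we can drop (A3) and (A4) and let $s$ grow. Call $p^*$ *deletion-stable* if deleting one word from a sentence lowers its probability by at most a factor of $n$. Any distribution on sentences of length at most $\sqrt n$ has this property once its words are dropped independently with probability $1/\sqrt n$.

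**Theorem 5.1.** *Let $M$ be commutative and group-free. Assume (A1) and (A2), and let $p^*$ be deletion-stable. Then Theorem 3.1 holds, for suitable tests, with $C=O(r^3)$ and running time $(n^C/\varepsilon)^{O(1)}$. The implied constants depend only on $M$.*

Thus every identifiable conjunctive parser with deletion-stable inputs can be learned in quasi-polynomial time, whatever its predicates. The time is polynomial for bounded ambiguity.

**Unbounded ambiguity.** For independent words, (A1) can be dropped for every group-free monoid.

**Theorem 5.2.** *Let $M$ be group-free and take $s=n$. There is $c=c(M)$ with the following property. Assume (A2) and (A3). Let the words be i.i.d., each with probability at least $1/n$. Let the length be independent of them and at least $\ell_0\ge r^c$, with $\ell_0$ and $\ell_0+1$ each having probability at least $1/n$. Then Theorem 3.1 holds, for suitable tests, with $C=r^c$ and running time $(n^C/\varepsilon)^{O(1)}$.*

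The exponent must grow with $s$. In Example 2.1, let one word be uniform on the even-weight patterns of $r$ coordinates, so that $s=2^{r-1}$. Switching to the odd-weight patterns changes no marginal that omits one of these coordinates, so $\Delta_\beta\le2k^{-r}$.

**The rank condition.** Without commutativity, (A3) cannot be dropped.

**Proposition 5.3.** *There is a group-free monoid with eight elements for which the conclusion of Theorem 3.2(a) holds on instances that satisfy (A1), (A2) and (A4).*

## 6 Related Work and Discussion

The closest work is [1], which introduced the relaxation (2) and analyzed its population loss and local Fisher information. Theorem 3.1 gives a global, finite-sample guarantee at a fixed constant budget, together with an algorithm. Raghunathan et al. [2] also avoid inference by solving linear equations. They require observations whose expectations are linear in the unknown statistics. This covers unordered translation with uncapped counts, but not intersection or occlusion.

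Wang et al. [10] and He and Li [11] characterize statistical learnability from symbolic outputs through empirical risk minimization, without an efficient algorithm. Maene et al. [12] study the hardness of the corresponding gradients. The coarse-label algorithms of Fotakis et al. [13] are polynomial in the number of fine labels, which here is exponential.

Efficient methods are known in special cases. These include multiple-instance learning with independent instances [14], where the label is one disjunction, and noisy-or networks with suitable structure [15]. Our tests resemble the prefix and suffix identities of spectral learning [16]. Mossel and Roch [17] showed that a rank condition separates learnable hidden Markov models from noisy parity. In our setting rank alone is not enough, as Theorem 3.2 shows.

Gavaldà et al. [18] relate the structure of a monoid to a different problem, that of learning an unknown expression from queries. Their boundary is also different: nilpotent groups are easy there. Hardness through random walks on groups appears in work on semiautomata [19], and Theorem 3.2(b) is a standard reduction in that spirit. To our knowledge, the positive results and the resulting dichotomy are new.

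The exponent in Theorem 3.1 is large, so the theorem locates a boundary and does not yet give a practical method. We also rely on a well-specified model, known candidate lists, a known input distribution and some variation in sentence length. We do not know whether local search on $L$ finds its global optimum. It would also be interesting to find the boundary for composition along parse trees, where the linear tests of Section 4 are no longer available.

# A Proofs for Section 3

## A.1 Small views

*Proof of Lemma 3.3.* For a signed measure $v$ on $M^k$, let $\Phi_t(v)=\sum_{S\in[k]^t}\|\pi_Sv\|$ and $\Phi_0(v)=|v(M^k)|$. Note that $\Phi_0\le\Phi_t$. We claim that

$$\|v\|\le3^t\,\Phi_t(v)\quad\text{if $v$ has fewer than $2^t$ positive atoms.}\tag{6}$$

For $t=0$ we have $v\le0$, and (6) is an equality.

For $t\ge1$, let $a^*_j$ be a most common value of coordinate $j$ among the positive atoms. Let $v^{j,a}$ be the restriction of $v$ to $\{y:y_j=a\}$. If $a\ne a_j^*$, this restriction has fewer than $2^{t-1}$ positive atoms. These restrictions cover every point except $a^*$, and $|v(a^*)|\le\Phi_0(v)+\sum_{y\ne a^*}|v(y)|$. Hence

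$$\|v\|\le\Phi_0(v)+2\sum_j\sum_{a\ne a_j^*}3^{t-1}\Phi_{t-1}(v^{j,a})\le\Phi_0(v)+2\cdot3^{t-1}\Phi_t(v),$$

which proves (6).

Now apply (A2) with $\theta_w^*$ replaced by $\theta^*_w-\eta\delta\in\Theta_w$, divide by $\eta$, and let $\eta\downarrow0$. This gives

$$\frac{\|\delta\|}n\le\mathbb E_x\Big\|\sum_{i:\,x_i=w}\theta^*_{x_{<i}}\,\delta\,\theta^*_{x_{>i}}\Big\|\le\mathbb E\sum_{i:\,x_i=w}\|z_{<i}\,\delta\,z_{>i}\|.$$

Since $\theta_w\ge\theta_w^0$, (A1) shows that $\delta$ has at most $s<2^r$ positive atoms. So does its image $z_{<i}\delta z_{>i}$. Apply (6) with $t=r$, and bound the sum over the $k^r$ views by $k^r$ times the maximum. ∎

## A.2 Idempotents

Define the *height* of $a\in M^r$ by $\mathrm{ht}(a)=\sum_j|a_jM|$, so that $1\le\mathrm{ht}(a)\le mr$.

*Proof of Lemma 3.4.* Let $I=eNe\setminus\{e\}$. We first record three facts.

*(i) $I$ is closed under products.* Suppose $a,b\in eNe$ and $ab=e$. Then $a^mb^m=e$, so $e=a^{m+1}b^m=ae=a$.

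*(ii) Any product of $T$ elements of $I$ lies in $NfN$ for some idempotent $f\in I$.* Take first $T=D$. The $D$ nonempty prefixes of the product lie in $I$, and $|I|<D$. So two prefixes coincide, which gives $a=ac$ for a prefix $a$ and some $c\in I$. Then $a=af$ with $f=c^m\in I$.

In the commutative case take $T=m^2r$. Every factor differs from $e$ in some coordinate. So there are a coordinate $j$ and a value $g\in e_jM\setminus\{e_j\}$ that occurs there in at least $m$ factors. Let $f$ be $e$ with coordinate $j$ replaced by $g^m$. The product is unchanged on multiplying by $f$. Also $f\ne e$, since $g^m=e_j$ would give $g=g^{m+1}=e_j$.

*(iii) An idempotent $f\in I$ has $\mathrm{ht}(f)<\mathrm{ht}(e)$ and $P\{c:fcf=f\}\ge\alpha$.* We have $f_jM\subseteq e_jM$, and equality forces $e_j=f_je_j=f_j$. This gives the first claim. For the second, $ece=e$ implies $fcf=f(ece)f=f$.

Write $ePe=\alpha'e+v$, where $\alpha\le\alpha'\le1$ and $v\ge0$ is supported on $I$ with mass at most $1$. Since $e$ acts as the identity on $v$, we have, with $v^0=e$,

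$$(\alpha')^Te-(-v)^T=ePe\sum_{i=0}^{T-1}(\alpha')^i(-v)^{T-1-i}.$$

The right side has seminorm at most $T\|P\|_*$. By (ii), $\|v^T\|_*\le\max_f\|f\|_*$, where $f$ ranges over the idempotents of $I$ and an empty maximum is $0$. Therefore

$$\alpha^T\|e\|_*\le T\|P\|_*+\max_f\|f\|_*.$$

By (iii), induction on $t=\mathrm{ht}(e)$ gives $\|e\|_*\le tT\alpha^{-tT}\|P\|_*$. ∎

## A.3 Groups

Write the subgroup of order $p$ additively, as $\mathbb Z_p$. We use one fact to check (A2). If $\zeta$ is a distribution on $\mathbb Z_p$ with $t=1-\zeta(0)$, and $p\nmid c$, then its $c$-fold convolution satisfies

$$1-\zeta^c(0)\ge t/(2c).\tag{7}$$

To see this, let $t'=1-\max_g\zeta(g)$. If $t'\ge t/(2c)$, use $\max\zeta^c\le\max\zeta$. Otherwise the mode $g$ is nonzero, so $cg\ne0$, and $\zeta^c(cg)\ge1-ct'\ge1/2$.

*Proof of Theorem 3.2(a).* Let $\mathbf 1_j$ be the unit vectors of $\mathbb Z_p^k$. The vocabulary has three kinds of word.

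- For each $j<k$ there is a known *chain word*, whose sense is a uniformly random multiple of $\mathbf 1_j-\mathbf 1_{j+1}$.
- For each such multiple there is a known word with only that sense.
- There is one word $w$ with $\mathcal Q_w=\{0,\mathbf 1_1\}$ and $\theta^0_w=0$. Its sense is $0$ under $\theta^*$ and $\mathbf 1_1$ under $\theta$.

Words are independent and uniform. The length is uniform on $[\ell_0,2\ell_0]$, where $\ell_0=k|\mathcal V|^2$.

Conditions (A1), (A3) and (A4) are immediate. The coordinates of $y$ sum to $0$ under $\theta^*$, and only $w$ can affect this sum. The number of occurrences of $w$ is asymptotically uniform modulo $p$, so (7) gives (A2).

Except with probability $2^{-k}$, the sentence contains every chain word. Then, under either lexicon, $y$ is uniform on a coset of $\{y:\sum_jy_j=0\}$, so any $k-1$ coordinates are uniform on $\mathbb Z_p^{k-1}$. The two relaxed laws therefore agree conditionally on some coordinate being redrawn. No coordinate is redrawn with probability at most $\prod_j\beta_j\le2^{-k}$. Hence $\Delta_\beta(\theta)\le2(2^{-k}+2^{-k})$. ∎

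*Proof of Theorem 3.2(b).* Take $d$ unknown words with main senses $\sigma_1,\dots,\sigma_d$, and $p$ known words with main senses $0,\dots,p-1$. Words are independent and uniform. The length is uniform on $[\ell_0,2\ell_0]$, where $\ell_0=(d+p)^3$. With probability $1/\ell_0$ a word emits a uniform element of $\mathbb Z_p$, and otherwise it emits its main sense. For the unknown words, this noise is $\theta^0_w$ and $\mathcal Q_w=\mathbb Z_p$.

Thus $y$ is the sum of the main senses with probability $(1-1/\ell_0)^\ell\in[1/16,1/2]$, and is uniform otherwise.

Let $a(x)\in\mathbb F_p^d$ list the counts of the unknown words modulo $p$. Given $\ell$, each nontrivial Fourier coefficient of $a(x)$ has modulus at most $(1-\Omega(1/d))^{\ell}$. So $a(x)$ is within $\exp(-\Omega(d^2))$ of uniform. Together with (7), this gives (A2). The other conditions are immediate.

Given an $\mathrm{LPN}_p$ sample $(a,b)$, draw $\ell$, and then draw $x$ conditioned on $a(x)=a$. This takes polynomial time, by dynamic programming over the word counts. Add to $b$ the main senses of the known words in $x$. Keep the result with probability $2(1-1/\ell_0)^\ell$, and otherwise replace it by a uniform element.

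The resulting pair is within $\exp(-\Omega(d^2))$ of a true example. A lexicon with error at most $1/2$ reveals each $\sigma_i$ as the mode of its entry, which contradicts $\mathrm{LPN}_p$. ∎

# B Proofs for Section 4

## B.1 From tests to learning

*Proof of Lemma 4.2.* Put $\Gamma'=\Gamma D(2mk)^r$.

For part (b), $\hat F_{B,S}(a)$ is an average of independent unbiased estimates of $(\pi_S\theta_B^*)(a)$, each bounded by $\Gamma'/D$. Apply Hoeffding's inequality and a union bound. With $O((\Gamma'/\eta)^2\log(n\Gamma'))$ examples, every $\hat F_{B,S}$ has $\ell_1$ error at most $\eta$, with probability $0.99$.

The objective of Algorithm 1 is then within $2\eta$ of $R(\theta_w^*-\theta_w)$ for all $\theta_w$. Since $R(0)=0$, the minimizer has $R\le4\eta$. Take $\eta=\varepsilon/(4\Gamma)$.

For part (a), let $\theta\in\Theta$ be arbitrary. The test identity holds for both $\theta$ and $\theta^*$, so

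$$\delta\,\theta^*_B=(\theta^*_{B^+}-\theta_{B^+})+\theta_w(\theta_B-\theta^*_B).$$

By (5) and the bound on the cost, each of the two terms has $\|\cdot\|_S$ at most $\Gamma'\Delta_\beta(\theta)$. Hence $\|\theta-\theta^*\|\le2\Gamma\Gamma'\Delta_\beta(\theta)$. Pinsker's inequality gives $\Delta_\beta(\theta)^2\le2(L(\theta)-L(\theta^*))$. ∎

## B.2 The tests detect every error

*Proof of Proposition 4.3.* There are at most $2n^D$ tests for each word. A sentence used in a test consists of $4D$ blocks and at most $D$ further words, so its length lies in $[\ell_0,\ell_0+5D]$. In (A4) we lose a factor of $n$ for the length, for each further word, and for each junction. The cost is therefore at most $n^{6D}$.

Fix a view $S$. Let $N\subseteq M^r$ be the submonoid generated by the projections of the senses that have positive probability under $\theta^*$. The *value* of a block is the projected product of its senses. Let $\nu$ be its law, and let $P=\nu^{4D}$. Define

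$$\|v\|_*=\max_{a\in N}\|(\pi_S\delta)\,a\,v\|.$$

This seminorm satisfies the hypothesis of Lemma 3.4.

*The tests bound $\|P\|_*$.* Since $|N|\le D$, each $a\in N$ is a product of fewer than $D$ generators. Expanding each generator by (A3) gives $a=\sum_uc_u\pi_S\theta^*_u$, where $|u|<D$ and $\sum_u|c_u|\le n^D$. The left test indexed by $u$ has $\pi_S\theta^*_B=(\pi_S\theta_u^*)P$. Hence

$$\|P\|_*\le n^DR(\delta).\tag{8}$$

*Pumping.* Let $\gamma=1/(2\kappa nD^2)$, and suppose that $g_1,\dots,g_D$ all have $\nu(g_t)\ge\gamma$. Two of the $D+1$ prefixes of $g_1\cdots g_D$ coincide, say those of lengths $t<t'$. Put $c=g_{t+1}\cdots g_{t'}$ and $e=c^m$. Then $e$ is idempotent and $g_1\cdots g_t=g_1\cdots g_te$, so $g_1\cdots g_D\in NeN$.

Repeating $g_{t+1},\dots,g_{t'}$ a total of $4D$ times produces $c^{4D}=e$. So $P^{t'-t}$ gives $e$ mass at least $\alpha=\gamma^{4D^2}$. Also $\|P^{t'-t}\|_*\le\|P\|_*$. By Lemma 3.4 and (8),

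$$\|(\pi_S\delta)g_1\cdots g_D\|\le\|e\|_*\le\Gamma_0R(\delta),\qquad\Gamma_0=mrD\,\alpha^{-mrD}n^D.\tag{9}$$

*Typical contexts.* Fix a length $\ell$ and a position $i$. One side of $i$ has at least $(\ell_0-1)/2\ge Dh$ words. Suppose it is the right side. The other case is the mirror image and uses the right tests.

Let $g_1,\dots,g_D$ be the values of the first $D$ blocks of $h$ words after $i$. By stationarity each has law $\nu$; we do not need them to be independent. So they all satisfy $\nu(g_t)\ge\gamma$, except with probability $D^2\gamma$. Moreover,

$$\|z_{<i}\,\delta\,z_{>i}\|_S\le\|(\pi_S\delta)g_1\cdots g_D\|\le\|\delta\|.$$

Summing over all positions and using (9),

$$V_S(\delta)\le nD^2\gamma\|\delta\|+n\Gamma_0R(\delta)=\frac{\|\delta\|}{2\kappa}+n\Gamma_0R(\delta).$$

Lemma 3.3 now gives $\|\delta\|\le2\kappa n\Gamma_0R(\delta)$, and $2\kappa n\Gamma_0=n^{O(1)}$. ∎

## B.3 Hardness of inference

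*Proof of Proposition 4.4.* For any $a\ne1$, the idempotent $o=a^m$ differs from $1$. So $\{1,o\}$ is a copy of the monoid in Example 2.1, and we may work with intersections of sets.

Take $J=d^2$ samples of $\mathrm{LPN}_2$, written $(A,A\sigma+\xi)$. Let $H$ be a matrix whose kernel is the column space of $A$. We can compute $H\xi$. With probability $1-o(1)$, nearest-codeword decoding of $H\xi$ returns $\xi$, and $\xi$ yields $\sigma$ by linear algebra.

*Step 1: two-party parities.* We use the standard randomized encoding of parity by a chain of masks [20]. For each row $i\ge1$ of $H$ and each $j\in[J]$, define the following nodes.

- Node $(0,j)$ holds $a_{0j}=\xi_j$.
- Node $(i,j)$ holds independent uniform bits $a_{ij},b_{ij}$, and $b'_{ij}=b_{ij}\oplus H_{ij}a_{ij}$.
- Nodes $(i,0)$ and $(i,J+1)$ hold $b'_{i0}=0$ and $b_{i,J+1}=0$.

The *links* are the bits $a_{i-1,j}\oplus a_{ij}$ for $j\in[J]$, and $b'_{ij}\oplus b_{i,j+1}$ for $0\le j\le J$. Each link joins two nodes, and each node has at most four links.

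Given $\xi$, the links of the first kind are uniform, and they determine every $a_{ij}\oplus\xi_j$. Given these too, the links of the second kind in row $i$ are uniform subject to having sum $(H\xi)_i\oplus\bigoplus_jH_{ij}(a_{ij}\oplus\xi_j)$. So the links determine $H\xi$, and they can be sampled efficiently from $H\xi$ alone.

*Step 2: a parity from an intersection.* For a permutation $\varphi$ of $[t]$, let $X_\varphi=\{(U,\varphi U):U\subseteq[t]\}$. Give each link its own $4^t$ coordinates, indexed by pairs of subsets of $[t]$. Its two nodes draw uniform permutations $\varphi,\psi$ whose parities are their respective bits. On these coordinates they contribute $X_\varphi$ and $X_\psi$, and all other nodes contribute the full set.

The set $X_\varphi\cap X_\psi$ consists of the pairs $(U,\varphi U)$ for which $U$ is a union of cycles of $\psi^{-1}\varphi$. Its size gives the number of cycles, and hence the link.

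If $\varphi\ne\psi$, let $\omega$ swap the two least points of the first nontrivial cycle. The map $(\varphi,\psi)\mapsto(\varphi\omega,\psi\omega)$ preserves the partition into cycles. It is therefore an involution that preserves the intersection and flips both parities. So, up to total variation $2/t!$, the law of the intersection depends on the two bits only through the link.

Choose $t$ minimal with $t!$ at least $d$ times the number of links. Then $t!$ and $4^t$ are polynomial in $d$, and the total error is $o(1)$.

*Step 3: a regular instance.* Make each of the $W$ nodes a word; it has at most $(t!)^4$ senses. For each sense add a word with only that sense, and declare all words known.

The source runs cyclically through the nodes, and moves from any other word to the first node. At each step, with probability $W^{-2}$, it instead jumps to a uniform word. The length is $W$ with probability $1-1/W$, and is otherwise uniform on $[W,2W]$. This instance is regular and has size $d^{O(1)}$. With probability $1-o(1)$, the sentence lists each node exactly once.

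By Steps 1 and 2, from $H\xi$ we can generate $(x,y)$ whose joint law with $\xi$ is within $o(1)$ of the true one. For a sentence that lists each node once, the true $y$ determines $H\xi$. So the posterior of $\xi$ concentrates on the true value. A sampler with error $1/2$ would therefore return senses that reveal $\xi$, and hence $\sigma$, with probability $1/2-o(1)$. ∎

# C Proofs for Section 5

## C.1 Commutative rules

*Proof of Theorem 5.1.* We use one test for each word. Let $x_{-i}$ be $x$ with position $i$ deleted, and put

$$B^+(x)=\frac{\#\{i:x_i=w\}}n\,p^*(x),\qquad B(x')=\frac1n\sum_{(x,i):\ x_i=w,\ x_{-i}=x'}p^*(x).$$

This is a test by commutativity, and it has cost $n$ by deletion-stability.

Fix $S$. Let $P=\pi_S\theta^*_B$, $N=M^r$ and $\|v\|_*=\|(\pi_S\delta)v\|$. By commutativity, this seminorm satisfies the hypothesis of Lemma 3.4, and

$$\|P\|_*\le R(\delta),\qquad V_S(\delta)=n\sum_bP(b)\|b\|_*.$$

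A *configuration* consists of a sentence $x$, a marked position $i$ with $x_i=w$, and senses $z_{i'}$ for all $i'\ne i$. Its weight is $n^{-1}p^*(x)\prod_{i'\ne i}\theta^*_{x_{i'}}(z_{i'})$. Then $P(b)$ is the total weight of the configurations whose projected product is $b$.

Assign an idempotent $e\in M^r$ to each configuration. Let $e_j$ be the product of $g^m$ over all values $g$ that occur at least $m$ times in coordinate $j$ of the projected senses. Then $b=be$, so $\|b\|_*\le\|e\|_*$. At most $T=m^2r$ positions carry a value that occurs fewer than $m$ times in its coordinate. Deleting these positions leaves a configuration whose product $c$ satisfies $ce=e$.

One deletion lowers the weight by at most a factor of $n$. It can be undone in at most $n^3$ ways, by choosing a position, a word and a sense. So the configurations assigned to $e$ have total weight at most

$$\sum_{t\le T}n^{4t}\,P\{c:ce=e\}\le n^{5T}P\{c:ce=e\}.$$

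Set $\alpha=1/(2\kappa Dn^{5T+1})=n^{-O(r)}$. The idempotents with $P\{c:ce=e\}<\alpha$ contribute at most $\|\delta\|/(2\kappa)$ to $V_S(\delta)$. For the others, Lemma 3.4 gives $\|e\|_*\le n^{O(r^3)}R(\delta)$. Lemma 3.3 yields $\|\delta\|\le n^{O(r^3)}R(\delta)$, and Lemma 4.2 finishes the proof. ∎

## C.2 Unbounded ambiguity

We use two published results.

- For a fixed group-free $M$, the product of $\ell$ elements is computed by unbounded fan-in Boolean circuits of constant depth and size $\ell^{O(1)}$ [21].
- A $\{0,1\}$-valued function with such a circuit of depth $c_0$ and size $Z$ has Fourier weight at most $2Z\cdot2^{-t^{1/c_0}/20}$ above degree $t$ [22].

*Proof of Theorem 5.2.* Here $r=\Theta(\log n)$. We will choose a degree $d=r^{O(1)}$. For each test, let $B$ be the law of a sentence of length $\ell_0$ with at most $d$ prescribed words and the rest i.i.d. Let $B^+$ add $w$ at one end. The number of tests and their cost are $n^{O(d)}$.

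Fix $S$, and write $\bar\delta=\pi_S\delta$, $\eta=1/(6\kappa n)$ and $E=\mathbb E\|\delta z_1\cdots z_{\ell_0}\|_S$. As before, it suffices to treat a position with at least $(\ell_0-1)/2$ words to its right.

*Step 1: lengthening the context.* We will choose $K=r^{O(1)}$, a multiple of $m$. Let $g_1,\dots,g_K\sim\nu$ be the independent values of the first $K$ blocks of $h=\lceil\ell_0/(4K)\rceil$ words in the context. These blocks fit when $\ell_0\ge6K$.

Call $g$ *harmless* at $q\in M^r$ if $\mathrm{ht}(qg^m)=\mathrm{ht}(q)$. In that case $q\in qg^tM^r$ for every $t$, so $\|\bar\delta q\|\le\|\bar\delta qg^t\|$.

Group the blocks into windows of $m$, and let $q$ be the product of the blocks before a given window. Suppose the first block of the window is harmless at $q$ with probability below $1/2$. Then there are a coordinate $j$ and a value $a$, with $q_ja^mM\ne q_jM$, such that a block has $a$ in coordinate $j$ with probability at least $1/(2mr)$. If all $m$ blocks do, the height drops.

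So each window either starts with a harmless block or lowers the height, with conditional probability at least $(2mr)^{-m}$. The height never rises, and it drops at most $mr$ times. Since $\log(1/\eta)=O(r^2)$, some $K=r^{O(1)}$ ensures a harmless block except with probability $\eta$.

Except with a further probability $\eta$, all the blocks have $\nu(g_t)\ge\gamma$, where $\gamma=\eta/(KD)$. Suppose both events hold, with $g_{t+1}$ harmless at $q=g_1\cdots g_t$. Then $b=qg_{t+1}^{4K-t}$ has $\nu^{4K}(b)\ge\gamma^{4K}$. Since $4Kh\ge\ell_0$,

$$\|\bar\delta g_1\cdots g_K\|\le\|\bar\delta q\|\le\|\bar\delta b\|\le\gamma^{-4K}E.$$

So the position contributes at most $2\eta\|\delta\|+\gamma^{-4K}E$ to $V_S(\delta)$.

*Step 2: low degree.* We have $E=\sum_{a\in M^r}\mathbb E|F_a(z)|$, where

$$F_a(z)=\sum_Q\delta(Q)\,[\pi_S(Qz_1\cdots z_{\ell_0})=a].$$

Let $f$ be one of these indicators, and let $f=\sum_If^{=I}$ be its Efron–Stein decomposition in the independent senses. Draw two independent sense sequences, and let $\tilde f$ be $f$ regarded as a function of uniform bits that select between them at each position. By [21], $\tilde f$ has a circuit of constant depth and size $n^{O(1)}$.

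Flipping a selector bit resamples one sense. Comparing noise stabilities therefore gives, for $u\in[0,1]$,

$$\mathbb E\sum_U\hat{\tilde f}(U)^2u^{|U|}=\sum_I\|f^{=I}\|_2^2\Big(\frac{1+u}2\Big)^{|I|}.$$

Compare coefficients, using that a $\mathrm{Binomial}(|I|,1/2)$ variable exceeds $t$ with probability at least $1/2$ when $|I|>2t$. The weight of $f$ above degree $2t$ is thus at most twice the expected weight of $\tilde f$ above degree $t$. By [22], for some $d=r^{O(1)}$ the part of $F_a$ above degree $d$ has $L^2$ norm at most $\eta\gamma^{4K}\|\delta\|/D$.

For $|I|\le d$, expand the senses $z_I$ by (A3). This gives $|\mathbb E[F_a\mid z_I]|\le n^{|I|}R(\delta)$. Inclusion–exclusion then gives $|F_a^{=I}|\le(2n)^{|I|}R(\delta)$. Summing over $I$ and $a$,

$$E\le\eta\gamma^{4K}\|\delta\|+D(2n^2+1)^dR(\delta).$$

Combining the two steps gives $V_S(\delta)\le3n\eta\|\delta\|+n^{r^{O(1)}}R(\delta)$, and $3n\eta=1/(2\kappa)$. Lemmas 3.3 and 4.2 finish the proof. ∎

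## C.3 The rank condition

*Proof of Proposition 5.3.* Divide the strings over $\{A_0,A_1,B_0,B_1\}$ into eight classes:

- the empty string;
- the one-letter strings $A_0$ and $A_1$, each in its own class;
- the strings that begin with $B_b$, forming a class $B_b$ for each $b$;
- the strings that begin with $A_aB_b$, placed in class $X_{a\oplus b}$;
- the strings that begin with two $A$'s, forming a class $\bot$.

Adding a letter at either end respects these classes, so they form a monoid. Every element satisfies $c^2=c^3$, so it is group-free.

Number the coordinates $0,\dots,k-1$. There are known words $w_1,\dots,w_{k-1}$. The word $w_i$ draws a uniform bit $v$, and writes $B_v$ in coordinate $i-1$ and $A_v$ in coordinate $i$. The exception is $w_{k-1}$, which writes $B_v$ in both. All other coordinates receive $1$.

One further word $w_0$ has no background noise and may write $1$, $B_0$ or $B_1$ in coordinate $0$. It writes $1$ under $\theta^*$, and $B_v$ for a uniform bit $v$ under $\theta$.

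The source cycles through $w_0,\dots,w_{k-1}$, but at each step it jumps to a uniform word with probability $1/k$. The length is uniform on $[2k^3,4k^3]$. Conditions (A1) and (A4) hold.

Let $v_i$ be the bit drawn at the first occurrence of $w_i$. With probability at least $1/(3k)$ the sentence begins with $w_0w_1\cdots w_{k-1}$. Under $\theta^*$ we then have

$$y=(B_{v_1},X_{v_1\oplus v_2},\dots,X_{v_{k-2}\oplus v_{k-1}},B_{v_{k-1}}),$$

whose subscripts have even sum. If $w_0$ instead writes something other than $1$ with probability $t$, the sum is odd with probability $t/2$. This proves (A2).

Except with probability $2^{-k}$, the sentence contains every word. Fix such a sentence. For $1\le i\le k-2$, coordinate $i$ is $X_{v_i\oplus v_{i+1}}$, $B_{v_{i+1}}$ or $\bot$, and the sentence determines which form it takes. The lexicons differ only in coordinate $0$. This is $B_{v_1}$ under $\theta^*$, while under $\theta$ it is either $B_{v_1}$ or carries a fresh uniform bit.

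Suppose that some coordinate is withheld. If it is coordinate $0$, the other coordinates have the same law under both lexicons. Otherwise, let $i\ge1$ be the first coordinate that is withheld or is not of the form $X$. Flipping $v_1,\dots,v_i$ changes none of the remaining coordinates except coordinate $0$. So $v_1$ is uniform and independent of them, and the two laws again agree.

As in the proof of Theorem 3.2(a), it follows that $\Delta_\beta(\theta)\le2^{2-k}$. ∎
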